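# STALLING OF THE LINE SEARCH SEMISMOOTH NEWTON METHOD AND ITS CONVERGENCE FOR NONDEGENERATE SMOOTH DATA IN OPTIMAL CONTROL

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the semismooth Newton method with an Armijo line search on the squared residual for box-constrained optimality systems in Hilbert spaces. Suppose that the iterates accumulate at a non-solution at which all Newton matrices are invertible. We prove that the Newton directions then converge, the step sizes decay geometrically, and the jump of the derivative reaches a sharp threshold determined by the Armijo parameters. We apply this to linear-quadratic control of $-\Delta+c$ with constant bounds in at most three dimensions. Started at zero with a $\{0,1\}$-valued derivative of the projection, the unmodified method converges superlinearly for all Tikhonov and Armijo parameters, provided that the desired state lies in $H^6_{\rm loc}$ and does not satisfy one of an explicit family of differential equations on a set of positive measure. A smooth counterexample shows that this condition cannot be dropped.

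## 1. Introduction.

We are concerned with equations
$$f(z):=F(z)+B\,P(Q(z))=0 \tag{1}$$
in a Hilbert space $Z$, where $F$ and $Q$ are smooth, $B$ is linear and $P$ is the pointwise projection onto an interval. Optimality systems of control-constrained problems have this form. Gerdts, Horn and Kimmerle [2] solve them by semismooth Newton steps with an Armijo line search on $\frac12\|f\|^2$. Their convergence theorem distinguishes two cases. Step sizes bounded away from zero lead to a solution. For vanishing step sizes they need uniform semismoothness and a continuity property of the Newton matrix, and they point out that both fail in their examples. We ask what the iteration looks like in this second case, and for which data the case occurs.

The same difficulty appears in the theory of damped nonsmooth Newton methods [4, 5, 8, 10]. There one imposes a strict differentiability type condition at the unknown limit, or one alters the direction. Other globalizations use trust regions [11], regularization [1], or a different merit function [13]. In particular, strongly convex control problems can be solved for all data by a line search on the dual objective [7, 12]. These results leave open how the method of [2] behaves at a kink.

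We first show that the method cannot zigzag into a kink. If a damped Newton sequence with summable step sizes converges to a regular point, then its directions converge (Theorem 3.1). For optimality systems, convex or not, a point is regular if its Newton matrices are invertible. A stall at such a point is therefore asymptotically one-dimensional, and it requires
$$(1-\beta)\chi\ge1-\sigma,$$
where $\beta,\sigma$ are the Armijo parameters and $\chi$ is the relative jump of the derivative (Theorem 3.2). This threshold is sharp (Theorem 5.1).

Our main application is Theorem 4.4. It concerns linear-quadratic control of $A=-\Delta+c$ in dimension at most three, with constant bounds and Tikhonov parameter $\lambda$. Let the method start at zero with a $\{0,1\}$-valued derivative of $P$, and let the desired state $y_d$ lie in $H^6_{\rm loc}$. Then the method can fail only if
$$\lambda A^3y_d+\nu Ay_d$$
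is constant on a set of positive measure for some $\nu\in[0,1]$. No smallness or strict complementarity condition is imposed, and nothing is assumed about the iterates. The criterion excludes failure for both desired states used in [2], and for all but countably many members of suitable lines of data. We are not aware of an earlier result of this kind. Theorem 4.4 is a function space result for linear state equations; it does not cover the cubic term in the examples of [2].

Section 2 fixes the setting, and Section 3 analyzes vanishing step sizes. Section 4 treats optimal control. Section 5 contains examples of convergence and of stalling.

## 2. Semismooth Newton method.

Let $(\Omega,\mu)$ be a finite measure space, let $-\infty\le a<b\le\infty$, and put $P(\xi)=\max\{a,\min\{\xi,b\}\}$. Norms and inner products without subscript are those of $L^2$. We write $\xi^\pm=\max\{\pm\xi,0\}$. The following assumption is in force throughout.

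**Assumption 2.1** (Structure of $f$). The maps $F:Z\to Z^*$ and $Q:Z\to L^2(\Omega)$ are continuously Fréchet-differentiable, and $B\in\mathcal L(L^2(\Omega),Z^*)$. For some $p>2$, the map $Q$ is locally Lipschitz continuous into $L^p(\Omega)$.

The *Newton matrices* at $z$ are the operators
$$M(z,D)=F'(z)+BDQ'(z).$$
Here $D$ is measurable, $D=1$ where $a<Q(z)<b$, and $D=0$ where $Q(z)\notin[a,b]$. On the *kink set* $N(z):=\{Q(z)\in\{a,b\}\}$, any values in $[0,1]$ are allowed. Let $\Theta(z)=\frac12\|f(z)\|_{Z^*}^2$.

**Algorithm 2.2** ([2, Algorithm 3.3]). Fix $z_0\in Z$, $\beta\in(0,1)$ and $\sigma\in(0,1/2)$. For $k=0,1,\dots$:

(i) Stop if $f(z_k)=0$.

(ii) Select a Newton matrix and solve $M(z_k,D_k)s_k=-f(z_k)$.

(iii) Let $\alpha_k$ be the largest $t\in\{1,\beta,\beta^2,\dots\}$ with
$$\Theta(z_k+ts_k)\le(1-2\sigma t)\,\Theta(z_k), \tag{2}$$
and put $z_{k+1}=z_k+\alpha_ks_k$.

Fix $\bar z\in Z$ and write $\bar q=Q(\bar z)$ and $N=N(\bar z)$. By Fatou's lemma, $Q'(\bar z)$ is bounded into $L^p$. Hölder's inequality thus gives, for measurable $\omega\subset\Omega$ and $z$ near $\bar z$,
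$$\|1_\omega Q'(\bar z)s\|\le C\mu(\omega)^{\frac12-\frac1p}\|s\|_Z,\qquad \|1_\omega(Q(z)-\bar q)\|\le C\mu(\omega)^{\frac12-\frac1p}\|z-\bar z\|_Z. \tag{3}$$

Let $\varsigma=1$ on $\{\bar q=a\}$ and $\varsigma=-1$ on $\{\bar q=b\}$. Extending functions on $N$ by zero, we define
$$\bar D=1_{\{a<\bar q<b\}},\qquad \bar M=M(\bar z,\bar D),\qquad \Gamma s=\varsigma\,(Q'(\bar z)s)|_N,\qquad B_Nv=B(\varsigma v).$$
The Newton matrices at $\bar z$ are then $\bar M+B_ND\Gamma$ with measurable $D:N\to[0,1]$.

**Definition 2.3** (Regular point). The point $\bar z$ is *regular* if $\bar M$ is continuously invertible and the operator $K:=\Gamma\bar M^{-1}B_N$ satisfies, for some $\kappa>0$,
$$\|v\|^2+(Kv,v)\ge\kappa\|v\|^2\qquad\forall v\in L^2(N). \tag{4}$$

**Lemma 2.4** (Uniform invertibility).

(a) Let $N\subset\Omega$ be any measurable set and let $K\in\mathcal L(L^2(N))$ satisfy (4). For every measurable $D:N\to[0,1]$, the operator $I+KD$ has an inverse of norm at most $1+\|K\|/\kappa$.

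(b) As $z\to\bar z$, we have, uniformly in the admissible $D$,
$$\|M(z,D)-(\bar M+B_ND\Gamma)\|_{\mathcal L(Z,Z^*)}\to0. \tag{5}$$
If $\bar z$ is regular, the Newton matrices at all points near $\bar z$ have uniformly bounded inverses.

*Proof.* (a) Let $d+KDd=h$ and $v=Dd$. Since $\|v\|^2\le(d,v)$, inequality (4) gives $\kappa\|v\|^2\le(h,v)$. Hence $\|d\|\le(1+\|K\|/\kappa)\|h\|$. The same estimate holds for $tD$ with $0\le t\le1$, so the method of continuity yields surjectivity.

(b) On $\Omega\setminus N$ we have $D=\bar D$ wherever $|Q(z)-\bar q|<\operatorname{dist}(\bar q,\{a,b\})$. The measure of the remaining part of $\Omega\setminus N$ tends to zero, so (5) follows from (3). The equation $(\bar M+B_ND\Gamma)s=r$ is equivalent to
$$(I+KD)d=\Gamma\bar M^{-1}r,\qquad s=\bar M^{-1}(r-B_NDd).$$
Now use (a) and (5). ∎

## 3. Globalization.

For summable step sizes we put $T_k=\sum_{j\ge k}\alpha_j$. The first result does not use the Armijo rule.

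**Theorem 3.1** (Convergence of the Newton directions). Let $z_{k+1}=z_k+\alpha_ks_k$ and $M(z_k,D_k)s_k=-f(z_k)$, where $\alpha_k>0$ and $\sum_k\alpha_k<\infty$. If $z_k$ converges to a regular point $\bar z$, then $s_k$ converges strongly to some $s_*\in Z$, and
$$\bar Ms_*+B_N\min\{\Gamma s_*,0\}=-f(\bar z). \tag{6}$$

The proof averages over the tail of the iteration. Convexity of $\xi\mapsto\xi^+$ bounds a covariance of the directions from below, and regularity bounds it from above. The two bounds are compatible only if the variance tends to zero.

*Proof.* Let $r=f(\bar z)$. By Lemma 2.4, $\{s_k\}$ is bounded. On $N$ define
$$g_k=\varsigma\,(Q(z_k)-\bar q),\qquad d_k=\frac{g_{k+1}-g_k}{\alpha_k}=\Gamma s_k+o(1),$$
where the remainder is measured in $L^2(N)$. Let $\hat D_k=1$ where $g_k>0$, and $\hat D_k=D_k$ elsewhere on $N$. Then $\hat D_k$ is a pointwise subgradient of $\xi\mapsto\xi^+$ at $g_k$. It differs from $D_k$ only on $\{g_k\ge b-a\}$, whose measure tends to zero. With $v_k=\hat D_kd_k$ and $h=-\Gamma\bar M^{-1}r$, we obtain from (3) and (5)
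$$\bar Ms_k+B_Nv_k=-r+o(1),\qquad d_k+Kv_k=h+o(1). \tag{7}$$

For a bounded sequence $\{x_j\}$ write $\langle x\rangle_k=T_k^{-1}\sum_{j\ge k}\alpha_jx_j$. Put $\bar d_k=\langle d\rangle_k$ and $\bar v_k=\langle v\rangle_k$. Since $g_j\to0$, we have $\bar d_k=-g_k/T_k$. Summing the subgradient inequalities $\alpha_jv_j\le g_{j+1}^+-g_j^+$ over $j\ge k$ gives
$$e_k:=\min\{\bar d_k,0\}-\bar v_k\ge0.$$
Consequently, almost everywhere on $N$,
$$\bar v_k(\bar v_k-\bar d_k)=(e_k+\bar d_k^-)(e_k+\bar d_k^+)\ge e_k^2.$$
Let $V_k=\langle\|v-\bar v_k\|^2\rangle_k=\langle\|v\|^2\rangle_k-\|\bar v_k\|^2$. Using $(d_j,v_j)\ge\|v_j\|^2$, we find
$$\langle(d-\bar d_k,\,v-\bar v_k)\rangle_k\ \ge\ V_k+(\bar v_k-\bar d_k,\bar v_k)\ \ge\ V_k+\|e_k\|^2.$$
By (7), $d_j-\bar d_k=-K(v_j-\bar v_k)+o(1)$ as $k\to\infty$, uniformly in $j\ge k$. By (4), the left-hand side is therefore at most $(1-\kappa)V_k+o(1)$. It follows that
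$$\kappa V_k+\|e_k\|^2\to0.$$

Averaging (7) now yields $\bar d_k+K\min\{\bar d_k,0\}=h+o(1)$. Any difference $\min\{d,0\}-\min\{d',0\}$ has the form $D(d-d')$ with $0\le D\le1$. By Lemma 2.4(a), $\{\bar d_k\}$ is thus a Cauchy sequence. Its limit $d_*$ satisfies
$$d_*+K\min\{d_*,0\}=h,\qquad g_k/T_k\to-d_*\quad\text{in }L^2(N). \tag{8}$$
On $\{d_*\ne0\}$, the second relation implies $\hat D_k\to1_{\{d_*<0\}}$ in measure. Hence $\hat D_kd_*\to\min\{d_*,0\}$ in $L^2(N)$, and
$$(I+K\hat D_k)(d_k-d_*)=K\big(\min\{d_*,0\}-\hat D_kd_*\big)+o(1)\to0.$$
Lemma 2.4(a) gives $d_k\to d_*$, and so $v_k\to\min\{d_*,0\}$. By (7), $s_k$ converges. Its limit satisfies $\Gamma s_*=d_*$ and (6). ∎

**Theorem 3.2** (Structure of a stall). Suppose that Algorithm 2.2 generates an infinite sequence with a regular accumulation point $\bar z$. Then $z_k\to\bar z$, and the following holds.

(a) If $f(\bar z)=0$, then $\alpha_k=1$ for large $k$ and the convergence is superlinear.

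(b) If $r:=f(\bar z)\ne0$, then $\sum_k\alpha_k<\infty$ and $s_k\to s_*$. The relative jump
$$\chi:=\frac{(r,\,B_N|\Gamma s_*|)_{Z^*}}{\|r\|_{Z^*}^2}$$
satisfies
$$(1-\beta)\chi\ge1-\sigma,\qquad \liminf_{k\to\infty}\frac{\alpha_k}{T_k}\ge\frac{\beta\chi}{\chi-1+\sigma}>\beta. \tag{9}$$
In particular, $T_k=o((1-\beta)^k)$, and $\Gamma s_*\ne0$ on a subset of $N$ of positive measure.

*Proof.* (a) This is the standard argument, cf. [2, Theorem 3.5]. Let $q=Q(z)$ and let $D$ be admissible at $z$. The remainder $P(q)-P(\bar q)-D(q-\bar q)$ is bounded by $|q-\bar q|$. It vanishes where $|q-\bar q|<\operatorname{dist}(\bar q,\{a,b\}\setminus\{\bar q\})$. By (3), its norm is $o(\|z-\bar z\|_Z)$. Lemma 2.4(b) therefore gives, for iterates near $\bar z$,
$$\|z_k+s_k-\bar z\|_Z=o(\|z_k-\bar z\|_Z),\qquad \|z_k-\bar z\|_Z\le2\|s_k\|_Z\le C\|f(z_k)\|_{Z^*}.$$
Hence $\|f(z_k+s_k)\|_{Z^*}=o(\|f(z_k)\|_{Z^*})$. The full step is accepted and reduces the distance to $\bar z$, so the argument repeats.

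(b) By (2), $\Theta(z_k)\to\Theta(\bar z)>0$ and $\sum_k\alpha_k\Theta(z_k)<\infty$. Thus $\sum_k\alpha_k<\infty$. In a ball around $\bar z$ the directions are bounded by a constant $C$. If $k$ is large and $z_k$ is close to $\bar z$, all later iterates therefore stay in this ball and within distance $CT_k$ of $z_k$. Hence $z_k\to\bar z$, and Theorem 3.1 applies.

For large $k$, the trial step $t_k=\alpha_k/\beta$ was rejected. Put $\xi_k=t_k/T_k\in(0,1/\beta)$ and consider any subsequence with $\xi_k\to\xi$. Let $\vartheta=1-1/\xi$ if $\xi>1$, and $\vartheta=0$ otherwise. We claim that, along a further subsequence,
$$\frac{f(z_k+t_ks_k)-f(z_k)}{t_k}\to-r+\vartheta B_N|d_*|,\qquad d_*=\Gamma s_*. \tag{10}$$

Let $q_k=Q(z_k)$ and $\delta=Q'(\bar z)s_*$. Then $Q(z_k+t_ks_k)=q_k+t_k\delta+o(t_k)$. As $P$ is Lipschitz continuous, it suffices to study
$$\frac{P(q_k+t_k\delta)-P(q_k)}{t_k},$$
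which is dominated by $|\delta|$. By (8), we may assume that $q_k\to\bar q$ and $g_k/T_k\to-d_*$ almost everywhere. Outside $N$ the quotient tends to $\bar D\delta$. At almost every point of $N$ it eventually equals
$$\varsigma\,\frac{(g_k/T_k+\xi_kd_*)^+-(g_k/T_k)^+}{\xi_k}.$$
Distinguishing the signs of $d_*$, we see that this tends to $\varsigma(\min\{d_*,0\}+\vartheta|d_*|)$, also when $\xi=0$. Dominated convergence and (6) prove (10).

The rejection of $t_k$ means
$$\frac{\Theta(z_k+t_ks_k)-\Theta(z_k)}{t_k}>-2\sigma\Theta(z_k).$$
By (10), the limit of this inequality is $\vartheta\chi\ge1-\sigma$. Since $\vartheta\le1-\beta$, the first inequality in (9) follows. We also obtain $\xi\ge\chi/(\chi-1+\sigma)>1$, which is the second. Finally, $T_{k+1}/T_k=1-\alpha_k/T_k$ gives the decay of $T_k$. ∎

**Corollary 3.3** (Fine backtracking prevents stalling). Suppose that Algorithm 2.2 generates an infinite sequence and that $\|M(z_k,D_k)^{-1}\|\le C_{M^{-1}}$ for all $k$. Then $z_k$ converges to some $\bar z$. If $\bar z$ is regular and
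$$(1-\beta)\,C_{M^{-1}}\|B\|\,\|Q'(\bar z)\|<1-\sigma,$$
then $f(\bar z)=0$ and the convergence is superlinear.

*Proof.* By (2), $\|f(z_{k+1})\|_{Z^*}\le(1-\sigma\alpha_k)\|f(z_k)\|_{Z^*}$. Hence
$$\sum_k\alpha_k\|s_k\|_Z\le C_{M^{-1}}\|f(z_0)\|_{Z^*}/\sigma,$$
and $z_k$ converges. In case (b) of Theorem 3.2 we would have $\chi\le C_{M^{-1}}\|B\|\|Q'(\bar z)\|$, contradicting (9). ∎

That stepping slightly beyond a kink can help is an old idea, see Harker and Pang [6]. Corollary 3.3 says when plain backtracking does so by itself.

**Remark 3.4.** Both results presuppose that each line search terminates. This is automatic if, following Li and Fukushima [9], one adds a summable tolerance $\eta_k>0$ to the factor $1-2\sigma t$ in (2). Then $\Theta(z_k)$ still converges, $\sum_k\alpha_k\Theta(z_k)<\infty$, and rejected steps still violate (2). So the proof of Theorem 3.2 remains valid. In case (b), Lipschitz continuity and the rejection of $\alpha_k/\beta$ give $\eta_k\le C\alpha_k=o((1-\beta)^k)$. Thus, with $\eta_k=(1-\beta)^k$ or $\eta_k=(k+1)^{-2}$, every regular accumulation point is a solution. No tolerance is used below.

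## 4. Application to optimal control.

Let $Y,W$ be Hilbert spaces and consider
$$\min J(y,u)\quad\text{s.t.}\quad E(y,u)=0,\quad a\le u\le b. \tag{P1}$$
Here $J:Y\times L^2(\Omega)\to\mathbb R$ and $E:Y\times L^2(\Omega)\to W^*$ are twice continuously differentiable. Let $L=J+\langle E,w\rangle$ and $z=(y,u,w)$. As in [2, Assumption 4.2], we require that $Q:=u-L_u/\lambda$ be locally Lipschitz continuous into $L^p(\Omega)$ for some $\lambda>0$ and $p>2$. The optimality system has the form (1) with
$$F(z)=(L_y,\,u,\,E),\qquad Bv=(0,-v,0).$$

**Lemma 4.1** (Regularity of optimality systems). For (P1), a point $\bar z$ is regular if all Newton matrices at $\bar z$ are continuously invertible.

*Proof.* All derivatives are taken at $\bar z$. For $v,\tilde v\in L^2(N)$ let $s=\bar M^{-1}Bv$ and $\tilde s=\bar M^{-1}B\tilde v$. Then $L_y's=0$, $E's=0$ and $s_u=\bar DQ's-v$, and likewise for $\tilde s$. Hence
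$$L''(s,\tilde s)=(L_u's,\tilde s_u)=\lambda(s_u-Q's,\tilde s_u).$$
Symmetry of $L''$ gives $(Q's,\tilde s_u)=(Q'\tilde s,s_u)$, that is, $(Q's,\tilde v)=(Q'\tilde s,v)$. So $K$ is self-adjoint.

For $0\le t\le1$, invertibility of $\bar M+tB_N\Gamma$ implies invertibility of $I+tK$. The spectrum of $K$ is thus a compact subset of $(-1,\infty)$, which gives (4). ∎

Section 3 therefore applies to nonconvex problems, including the semilinear problem in [2, Sect. 5.1]. For linear state equations we can say much more.

Let $\Omega\subset\mathbb R^n$, $n\le3$, be a bounded domain with Lebesgue measure $\mu$. Let $A=-\Delta+c$ with a constant $c\ge0$, let $\lambda>0$, and consider
$$\min\ \tfrac12\|y-y_d\|^2+\tfrac\lambda2\|u\|^2\quad\text{s.t.}\quad y\in H_0^1(\Omega),\quad Ay=u,\quad a\le u\le b. \tag{P2}$$
We take $Z=H_0^1\times L^2\times H_0^1$ and the product Hilbert norm on $Z^*$. Then $Q(z)=w/\lambda$ and
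$$f(z)=\big(Aw+y-y_d,\ \ u-P(w/\lambda),\ \ Ay-u\big).$$
Assumption 2.1 holds with $p=6$. By strict convexity, $f$ has exactly one zero.

**Lemma 4.2** (Newton matrices of (P2)). The Newton matrices of (P2) have uniformly bounded inverses, and every point is regular.

*Proof.* The system $M(z,D)s=(r_1,r_2,r_3)$ is equivalent to
$$s_u=r_2+Ds_w/\lambda,\qquad s_y=A^{-1}(r_3+s_u),$$
$$(I+\lambda^{-1}A^{-2}D)s_w=A^{-1}r_1-A^{-2}(r_2+r_3).$$
Since $A^{-2}$ is positive semidefinite on $L^2$, Lemma 2.4(a) gives a unique $s_w\in L^2$ with a uniform bound. The equations then bound $s$ in $Z$. Regularity follows from Lemma 4.1. ∎

**Assumption 4.3** (Nondegenerate smooth data).

(a) We have $y_d\in L^2\cap H^6_{\rm loc}$ and $w_0\in H^1_0\cap H^8_{\rm loc}$. For no $\nu\in[0,1]$ and $\rho\ge0$ is the function
$$\lambda A^3y_d+\nu Ay_d+\rho\,(\lambda A^2+1)A^2w_0 \tag{11}$$
constant on a set of positive measure.

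(b) Almost everywhere on $N(z_0)$ we have $u_0=w_0/\lambda$ and $D_0\in\{0,1\}$.

For $z_0=0$, the last term in (11) disappears, and (b) only asks for a $\{0,1\}$-valued $D_0$.

**Theorem 4.4** (Global convergence for nondegenerate data). Let Assumption 4.3 hold, and let $\beta\in(0,1)$ and $\sigma\in(0,1/2)$ be arbitrary. Then every line search of Algorithm 2.2 for (P2) terminates. Either the algorithm stops at the solution, or it eventually takes full steps and converges superlinearly to the solution.

The proof records, at each point of $\Omega$, which bound was active in each step. Theorem 3.1 shows that in a stall this record is eventually constant on a part of the kink set of positive measure. Only countably many such records exist, and on a set with a fixed record the Newton equations force (11) to be constant.

*Proof. Step 1: Representation of the iterates.* Write $z_j+s_j=(\hat y_j,\hat u_j,\hat w_j)=:\hat z_j$ and $q_j=w_j/\lambda$. The Newton equation reads
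$$A\hat w_j=y_d-\hat y_j,\qquad A\hat y_j=\hat u_j,\qquad \hat u_j=P(q_j)+D_j(\hat w_j/\lambda-q_j).$$
In particular, $A^2\hat w_j=Ay_d-\hat u_j$. By Lemma 4.2 and the estimates in the proof of Corollary 3.3, the $\hat z_j$ are bounded in $Z$. By interior regularity, the $\hat w_j$ are bounded in $H^4_{\rm loc}$.

If $D_j$ is $\{0,1\}$-valued, we define the *label* $\ell_j(x)\in\{*,a,b\}$ by
$$\ell_j=*\ \text{ where }D_j=1,\qquad \ell_j=P(q_j)\ \text{ where }D_j=0.$$
Then $\hat u_j=\hat w_j/\lambda$ where $\ell_j=*$, and $\hat u_j=\ell_j$ elsewhere.

Since $z_{j+1}=(1-\alpha_j)z_j+\alpha_j\hat z_j$, we have for $k\ge1$
$$z_k=\tau_kz_0+(1-\tau_k)\sum_{j<k}\theta_j\hat z_j,\qquad \tau_k=\prod_{j<k}(1-\alpha_j)<1. \tag{12}$$
The weights $\theta_j=(1-\tau_k)^{-1}\alpha_j\prod_{j<i<k}(1-\alpha_i)$ are nonnegative and sum to one. If $\sum_j\alpha_j<\infty$, dominated convergence shows that (12) also holds for $k=\infty$, with $z_\infty=\lim z_k$.

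*Step 2: There are no plateaus.* Let $1\le k\le\infty$ be as in (12), and suppose that the labels $\ell_j$, $j<k$, are defined. We claim that there is no set $\omega$ of positive measure on which $w_k$ and each of these labels are constant.

Suppose that $\omega$ is such a set. Write $\varphi\simeq\tilde\varphi$ if $\varphi-\tilde\varphi$ is constant almost everywhere on $\omega$. The gradient of an $H^1_{\rm loc}$ function vanishes almost everywhere on each of its level sets [3, Lemma 7.7]. Iterating this fact gives
$$\varphi,\tilde\varphi\in H^4_{\rm loc},\quad\varphi\simeq\tilde\varphi\quad\Longrightarrow\quad A^2\varphi\simeq A^2\tilde\varphi. \tag{13}$$

Put $\rho=\tau_k/(1-\tau_k)$. By (12), $\rho w_0+\sum_j\theta_j\hat w_j\simeq0$, and the series converges in $H^4_{\rm loc}$. Applying (13), we get
$$U:=Ay_d+\rho A^2w_0\ \simeq\ \sum_j\theta_j\hat u_j.$$
Let $\mathcal I$ be the set of $j<k$ with $\ell_j=*$ on $\omega$, and put
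$$V=\lambda^{-1}\sum_{j\in\mathcal I}\theta_j\hat w_j,\qquad \nu=1-\sum_{j\in\mathcal I}\theta_j\in[0,1].$$
For $j\notin\mathcal I$, the function $\hat u_j$ is constant on $\omega$. Hence $U\simeq V$, and both functions belong to $H^4_{\rm loc}$. Almost everywhere on $\omega$,
$$\lambda A^2V=\sum_{j\in\mathcal I}\theta_j(Ay_d-\hat u_j)=(1-\nu)Ay_d-V.$$
A second application of (13) gives $\lambda A^2U+U-(1-\nu)Ay_d\simeq0$. The left-hand side is the function (11), which contradicts Assumption 4.3(a).

*Step 3: Every line search terminates.* We argue by induction. By Assumption 4.3(b), $D_0$ is $\{0,1\}$-valued. Let $k\ge1$, and suppose that $z_k$ has been computed and that $\ell_0,\dots,\ell_{k-1}$ are defined. These labels partition $\Omega$ into finitely many sets. By Step 2, each of them meets $N(z_k)$ in a null set. So $N(z_k)$ is null, and $\ell_k$ is defined.

For $k\ge0$, dominated convergence gives the directional derivative
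$$f'(z_k;s_k)=-f(z_k)+(0,e,0),$$
with $e=0$ outside $N(z_k)$. The second component of $f(z_k)$ vanishes almost everywhere on $N(z_k)$. For $k\ge1$ this is trivial, and for $k=0$ it is Assumption 4.3(b). Therefore $\Theta'(z_k;s_k)=-2\Theta(z_k)$, and (2) holds for all small $t$.

*Step 4: The limit is the solution.* Suppose that the sequence is infinite. By Lemma 4.2 and Corollary 3.3, it converges to a regular point $\bar z$. Assume $f(\bar z)\ne0$. By Theorem 3.2(b), $\sum_j\alpha_j<\infty$, $s_j\to s_*$, and
$$N_*=\{x\in N(\bar z):s_{*,w}(x)\ne0\}$$
has positive measure.

The first component $f_1$ of $f$ is affine, so $f_1(z_j)=\tau_jf_1(z_0)$. Thus
$$As_{j,w}=-s_{j,y}-\tau_jf_1(z_0),$$
and the right-hand side converges in $L^2_{\rm loc}$. Hence $s_{j,w}\to s_{*,w}$ in $H^2_{\rm loc}$, and locally uniformly because $n\le3$. For almost every $x\in N_*$ it follows that
$$\frac{\bar w(x)-w_j(x)}{T_j}=\frac1{T_j}\sum_{i\ge j}\alpha_is_{i,w}(x)\to s_{*,w}(x)\ne0.$$
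So $q_j(x)$ tends to $a$ or $b$, and eventually lies strictly on one side of that value. The sequence $(\ell_j(x))_j$ is therefore eventually constant.

There are only countably many eventually constant sequences in $\{*,a,b\}$. Hence $N_*$ contains a set of positive measure on which $\bar w$ and all labels are constant. This contradicts Step 2 with $k=\infty$. Thus $f(\bar z)=0$, and Theorem 3.2(a) completes the proof. ∎

**Corollary 4.5** (Analytic data and lines of data). Let $z_0=0$ and let $D_0$ be $\{0,1\}$-valued. The conclusion of Theorem 4.4 holds in the following cases.

(a) The desired state $y_d\in L^2$ is real analytic in $\Omega$, and $\lambda A^3y_d+\nu Ay_d$ is nonconstant for each $\nu\in[0,1]$.

(b) The desired state is $y_d+t\psi$, and $t$ lies outside a countable set that does not depend on $a,b,\beta,\sigma$. Here $y_d\in L^2\cap H^6_{\rm loc}$ is arbitrary, and $\psi\in L^2$ is real analytic with $1$, $A\psi$, $A^3\psi$ linearly independent.

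*Proof.* Level sets of a nonconstant analytic function on a domain are null. This proves (a).

For (b), call $t$ *bad* if there are $\nu_t\in[0,1]$ and a set $\omega_t$ of positive measure on which $(\lambda A^3+\nu_tA)(y_d+t\psi)$ is constant. Suppose that three distinct bad values $t_1,t_2,t_3$ have sets $\omega_{t_i}$ whose intersection $\omega$ has positive measure. Write $\nu_i=\nu_{t_i}$, and choose $\gamma\in\mathbb R^3\setminus\{0\}$ with $\sum\gamma_i=\sum\gamma_i\nu_i=0$. Then
$$\lambda\Big(\sum\gamma_it_i\Big)A^3\psi+\Big(\sum\gamma_i\nu_it_i\Big)A\psi$$
is constant on $\omega$, hence on $\Omega$. So both coefficients vanish.

The plane $\gamma^\perp$ is therefore spanned by $(1,1,1)$ and $(t_i)_i$, and it contains $(\nu_i)_i$ and $(\nu_it_i)_i$. Since $(t_i^2)_i$ does not lie in this plane, $\nu_1=\nu_2=\nu_3$. Subtracting the relations for $t_1$ and $t_2$ now shows that $\lambda A^3\psi+\nu_1A\psi$ is constant, a contradiction.

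Thus all triple intersections are null, and every finite sum of the numbers $\mu(\omega_t)$ is at most $2\mu(\Omega)$. The bad values form a countable set. ∎

## 5. Examples.

### 5.1. The desired states of [2].

On $\Omega=(0,1)^2$, the two desired states used in [2] are nonzero multiples of
$$\operatorname{Im}\,e^{(2+2\pi i)x_1}\sin(2\pi x_2)\qquad\text{and}\qquad\operatorname{Re}\,e^{(1+\pi i)x_1}\cos(\pi x_2).$$
The complex functions appearing here satisfy $A\varphi=\zeta\varphi$ with
$$\zeta=c+8\pi^2-4-8\pi i\qquad\text{and}\qquad\zeta=c+2\pi^2-1-2\pi i,$$
respectively. In both cases $\zeta^2$ is not real, and $1,\operatorname{Re}\varphi,\operatorname{Im}\varphi$ are linearly independent. Hence $1$, $Ay_d$, $A^3y_d$ are linearly independent.

By Corollary 4.5(a), Algorithm 2.2 solves (P2) for these desired states from $z_0=0$, with a $\{0,1\}$-valued $D_0$, for all $\lambda,a,b,\beta,\sigma$. Either function can also serve as $\psi$ in Corollary 4.5(b).

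### 5.2. A stall with smooth data.

**Theorem 5.1** (Sharpness). Let $\beta\in(0,1)$, $\sigma\in(0,1/2)$ and $\chi>(1-\sigma)/(1-\beta)$. There is an instance of (P2) with $y_d\in C^\infty(\Omega)\cap L^2(\Omega)$ for which Algorithm 2.2, started at $z_0=0$, converges to a non-solution with relative jump $\chi$. All iterates have empty kink sets.

*Proof.* Choose $\varphi\in C_c^\infty(\Omega)$ with $0\le\varphi\le1$ such that $\omega=\{\varphi=1\}$ has positive measure. For $m\in\mathbb N$ put
$$\alpha_k=\beta^{m(k+1)},\qquad \theta_k=1-\prod_{j<k}(1-\alpha_j),\qquad \theta_*=\lim_k\theta_k\in(0,1).$$
Let $a=1$ and $b\ge1/\theta_*$, and define
$$y_d=A^{-1}1+\frac\lambda{\theta_*}A\varphi,\qquad \hat z=\Big(A^{-1}1,\ 1,\ \frac\lambda{\theta_*}\varphi\Big).$$
Then $f(0)=(-y_d,-1,0)$. Write $R=\|f(0)\|_{Z^*}$.

Since $\theta_*\to0$ as $m\to\infty$, we can fix $m$ such that
$$\chi\Big(1-\frac\beta{1-\beta^m}\Big)>1-\sigma,\qquad \frac{\mu(\omega)}{\theta_*\big(\|A^{-1}1\|_{H^{-1}}^2+\mu(\Omega)\big)}>\chi. \tag{14}$$
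The number $R^2$ depends continuously on $\lambda$. It tends to $\|A^{-1}1\|^2_{H^{-1}}+\mu(\Omega)$ as $\lambda\to0$, and to infinity as $\lambda\to\infty$. We can therefore fix $\lambda>0$ with $\chi=\mu(\omega)/(\theta_*R^2)$.

For $0\le\theta\le1$ we have
$$f(\theta\hat z)=(1-\theta)f(0)-\big(0,\ (\theta\varphi/\theta_*-1)^+,\ 0\big).$$
Taking the inner product with $f(0)$ yields
$$\|f(\theta\hat z)\|_{Z^*}\ge R\,\big(1-\theta+\chi(\theta-\theta_*)^+\big), \tag{15}$$
with equality for $\theta\le\theta_*$.

We show by induction that $z_k=\theta_k\hat z$. At this point $Q(z_k)\le\theta_k/\theta_*<a$, so $D_k=0$ and $s_k=(1-\theta_k)\hat z$. The parameter $\theta_*$ is reached with the step size
$$t_k^*=1-\prod_{j\ge k}(1-\alpha_j),\qquad \alpha_k<t_k^*\le\frac{\alpha_k}{1-\beta^m}.$$
The trial step $t=\alpha_k$ multiplies $\Theta$ by $(1-t)^2\le1-2\sigma t$, so it satisfies (2). For $\alpha_k/\beta\le t\le1$, relations (14) and (15) give
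$$\frac{\|f(z_k+ts_k)\|_{Z^*}}{\|f(z_k)\|_{Z^*}}\ge1-t+\chi(t-t_k^*)>1-\sigma t\ge\sqrt{1-2\sigma t}.$$
All these steps are rejected, so the line search returns $\alpha_k$.

Hence $z_k\to\bar z=\theta_*\hat z$, and $f(\bar z)=(1-\theta_*)f(0)\ne0$. Finally, $N(\bar z)=\omega$ and $\Gamma s_*=(1-\theta_*)/\theta_*$ on $\omega$. The relative jump is thus $\mu(\omega)/(\theta_*R^2)=\chi$. ∎

In this example $Ay_d$ and $A^3y_d$ are constant almost everywhere on $\omega$. So the nondegeneracy condition in Theorem 4.4 cannot be dropped, and the first inequality in (9) cannot be improved.

The example satisfies Assumptions 2.3 and 3.1(a) of [2], the latter with zero jump at every iterate. These assumptions therefore do not exclude vanishing step sizes, contrary to the comment following Theorem 3.4 in [2]. Theorem 3.5 of [2], which that comment invokes, presupposes that the accumulation point is a solution. For (P2), Assumption 4.3 is a condition on the data that does exclude them.
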